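# A Short Proof of the Generalized Bayesian Quadrature Error Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized Bayesian quadrature (GBQ) makes the integral of a Gaussian process posterior mean tractable by replacing both the kernel and the integration density with random Fourier features. Warren, Oliveira, and Ramos (2022) bound its error through uniform estimates, which rest on a covering argument and a self-normalized martingale inequality. In this paper, we prove their bound, with the same constants, using neither tool. The proof consists of a three-line consequence of Jensen's inequality, applied four times, and the Cauchy–Schwarz inequality. It also shows that the number of frequencies need not depend on the dimension, that the kernel need not be differentiable, and that the log-determinant in the bound can be deleted.

## 1 INTRODUCTION

When an integrand is expensive to evaluate, its integral must be estimated from few observations. Bayesian quadrature (BQ) (O'Hagan, 1991) fits a Gaussian process (GP) to those observations and integrates the posterior mean $\mu_n$ against the density $p$ of interest. That integral has a closed form only for special kernels and densities. The GBQ method of Warren, Oliveira, and Ramos (2022) therefore uses

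$$\int_{\mathcal X} f(x)p(x)\,dx\approx\int_{\mathcal X}\tilde\mu_n(x)\tilde p(x)\,dx, \tag{1}$$

where $\tilde\mu_n$ and $\tilde p$ are trigonometric sums built from random Fourier features (RFFs).

Their main theorem bounds the error in (1) with high probability. Its proof controls the regression error, the kernel error and the density error at every point of the domain simultaneously. Nearly all of the work goes into this uniformity, which is imported from Durand, Maillard, and Pineau (2017) and Sutherland and Schneider (2015).

However, the integral of a product is controlled by the mean squares of its factors. A sub-Gaussian tail bound passes from a single point to a root mean square with no loss, so uniform estimates are unnecessary. Taking the mean square against the weight $p+c$, for a suitable constant $c$, then yields exactly the published constants.

**Contributions**

- We prove the GBQ error bound from Hoeffding's lemma and the inequalities of Jensen, Markov and Cauchy–Schwarz. We assume no independence between the noise and the two sets of frequencies.
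- The same proof shows that $2\xi^{-2}\log(16/\delta)$ frequencies suffice at tolerance $\xi$ in every dimension, and it removes the log-determinant and the smoothness assumption.

## 2 RELATED WORKS

Mahsereci and Karvonen (2026) survey BQ and its guarantees, and Bach (2017) connects kernel quadrature with random features. Later feature-based rules include those of Warren and Ramos (2024) and Zhu and Li (2026). The latter prove convergence rates for a different estimator, built from deterministic features. We know of no proof of the GBQ bound other than the original.

Uniform RFF bounds begin with Rahimi and Recht (2008). It is well known that averaged errors are easier to control: see Rahimi and Recht (2009), Sutherland and Schneider (2015, Section 2.3), and Sriperumbudur and Szabó (2015, Theorem 3). Our Lemma 2 is an elementary estimate of this kind, and we claim no novelty for it in isolation. Bounding a norm through its hyperbolic cosine is a device of Pinelis (1994). The variance identity (10), and its use for confidence intervals at a single point, appear in Vakili et al. (2021, Proposition 1 and Theorem 1).

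The closest work is the proof of Warren, Oliveira, and Ramos (2022) itself. We keep its separation into regression, kernel and density errors. We also keep its bound on the regression coefficients, which occurs earlier in Sutherland and Schneider (2015, Section 3.1). Our contribution is the weighted mean-square argument, in which one elementary lemma replaces all of that proof's probabilistic ingredients.

## 3 PRELIMINARIES

### 3.1 BAYESIAN QUADRATURE

Let $\mathcal X\subset\mathbb R^d$, and let $k$ be a positive-definite kernel on $\mathcal X$ with reproducing kernel Hilbert space $\mathcal H_k$ and norm $\|\cdot\|_k$. We write $|\cdot|$ for the Euclidean norm. For a probability measure $\nu$, we write $\|h\|_\nu:=(\int h^2\,d\nu)^{1/2}$.

A random variable $U$ is *$s$-sub-Gaussian* if $\mathbb Ee^{tU}\le e^{s^2t^2/2}$ for all real $t$. If $U_1,\dots,U_m$ are independent and $s$-sub-Gaussian, multiplying these bounds shows that $\sum_i a_iU_i$ is $s|a|$-sub-Gaussian.

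The data are observations $y_i=f(x_i)+\epsilon_i$ at given nodes $x_1,\dots,x_n\in\mathcal X$. The $\epsilon_i$ are independent and $\sigma_\epsilon$-sub-Gaussian, which includes the i.i.d. $\mathcal N(0,\sigma_\epsilon^2)$ noise of the original paper. Nodes drawn independently of all other randomness are covered by conditioning on them.

**Gaussian Processes** Fix $\lambda>0$, and put $\mathbf K_n:=[k(x_i,x_j)]_{i,j}$, $\mathbf k_n(x):=[k(x,x_i)]_i$ and $\mathbf A:=\mathbf K_n+\lambda\mathbf I$. The posterior mean and variance are

$$\mu_n(x)=\mathbf k_n(x)^T\mathbf A^{-1}\mathbf y,\qquad \sigma_n^2(x)=k(x,x)-\mathbf k_n(x)^T\mathbf A^{-1}\mathbf k_n(x). \tag{2}$$

### 3.2 RANDOM FOURIER FEATURES

The following classical theorem is needed only to define the features.

**Theorem 1** (Bochner's theorem (Rudin, 1990))**.** *If $\kappa:\mathbb R^d\to\mathbb R$ is continuous and positive-definite with $\kappa(0)=1$, then $\kappa(u)=\mathbb E\cos(\omega^Tu)$ for some random vector $\omega$.*

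GBQ applies this representation to a translation-invariant kernel with $k(x,x)=1$ and to a positive-definite density $p$, centered at $0\in\mathcal X$:

$$k(x,x')=\mathbb E\cos(\omega^T(x-x')),\qquad p(x)=p(0)\,\mathbb E\cos(\rho^Tx).$$

Put $\sigma_k^2:=\mathbb E|\omega|^2$ and $\sigma_{k_p}^2:=\mathbb E|\rho|^2$. Given i.i.d. copies $\omega_1,\dots,\omega_R$ of $\omega$ and i.i.d. copies $\rho_1,\dots,\rho_Z$ of $\rho$, the RFF approximations are

$$\tilde k(x,x'):=\frac1R\sum_{r=1}^R\cos(\omega_r^T(x-x')),\qquad \tilde p(x):=\frac{p(0)}Z\sum_{z=1}^Z\cos(\rho_z^Tx). \tag{3}$$

**Lemma 1** (Hoeffding (1963))**.** *If $U$ takes values in $[-1,1]$, then $U-\mathbb EU$ is $1$-sub-Gaussian.*

Hence, at fixed arguments, $\tilde k-k$ is $R^{-1/2}$-sub-Gaussian and $\tilde p-p$ is $p(0)Z^{-1/2}$-sub-Gaussian.

## 4 GENERALIZED BAYESIAN QUADRATURE

### 4.1 THE ESTIMATOR

We use the estimator analyzed by Warren, Oliveira, and Ramos (2022, supplement, equations (25) and (49)). Statement and equation numbers refer to the review version of that paper.

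**Definition 1** (GBQ Estimate)**.** *Let $\tilde{\mathbf k}_n(x):=[\tilde k(x,x_i)]_i$ and $\tilde\mu_n(x):=\tilde{\mathbf k}_n(x)^T\mathbf A^{-1}\mathbf y$. The GBQ estimate of $\int_{\mathcal X}fp$ is $\int_{\mathcal X}\tilde\mu_n\tilde p$.*

### 4.2 APPROXIMATION ERROR

#### 4.2.1 A Mean-Square Error Bound

The next lemma places no condition on the dependence between the values of $G$.

**Lemma 2** (Tail of a Root Mean Square)**.** *Let $\nu$ be a probability measure. Let $G$ be a jointly measurable random function such that $G(u)$ is $s$-sub-Gaussian for each $u$. Then, for every $t>0$,*

$$\mathbb P\big[\|G\|_\nu>st\big]\le2e^{-t^2/2}. \tag{4}$$

*Proof.* The case $s=0$ is trivial, so rescale to $s=1$. The function $z\mapsto\cosh(t\sqrt z)$ is convex on $[0,\infty)$, because its power series has nonnegative coefficients. By Jensen's inequality and Tonelli's theorem,

$$\mathbb E\cosh(t\|G\|_\nu)\le\int\mathbb E\cosh(tG(u))\,d\nu(u)\le e^{t^2/2}.$$

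Markov's inequality gives $\mathbb P[\|G\|_\nu>t]\le e^{t^2/2}/\cosh(t^2)\le2e^{-t^2/2}$. □

#### 4.2.2 Generalized Bayesian Quadrature Error

The theorem involves three quantities:

$$\beta_\epsilon(\delta):=\|f\|_\infty+\sigma_\epsilon\sqrt{2\log\frac n\delta},\qquad \beta_k(\delta):=\|f\|_k+\sigma_\epsilon\sqrt{\frac2\lambda\log\frac{\det(\mathbf I+\lambda^{-1}\mathbf K_n)^{1/2}}\delta}, \tag{5}$$

$$R_*(\xi,\delta,\sigma):=\frac{4(d+2)}{\xi^2}\left(\frac2{1+2/d}\log\frac{\sigma\ell_{\mathcal X}}\xi+\log\frac{66}\delta\right). \tag{6}$$

**Theorem 2** (Warren, Oliveira, and Ramos (2022, Theorem 3, stated in full as Theorem 6))**.** *Suppose that:*

1. *$\mathcal X$ is compact, with diameter $\ell_{\mathcal X}$ and volume $v_{\mathcal X}$;*
2. *$k$ is positive-definite and translation-invariant, $k(0,0)=1$, $\nabla^2k(0,0)$ exists, and $f\in\mathcal H_k$;*
3. *$p$ is a positive-definite probability density on $\mathcal X$, and $b_p\ge\max_{\mathcal X}p$.*

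*Let $\delta\in(0,1)$, $0<\xi_k\le\sigma_k\ell_{\mathcal X}$ and $0<\xi_p\le\sigma_{k_p}\ell_{\mathcal X}$, and let*

$$R\ge R_*(\xi_k,\delta/4,\sigma_k),\qquad Z\ge R_*(\xi_p,\delta/4,\sigma_{k_p}). \tag{7}$$

*Write $\bar\sigma:=\max_{\mathcal X}\sigma_n$. Then, with probability at least $1-\delta$,*

$$\left|\int_{\mathcal X}fp-\int_{\mathcal X}\tilde\mu_n\tilde p\right|\le\left(\frac n\lambda\beta_\epsilon\Big(\frac\delta4\Big)\xi_k+\beta_k\Big(\frac\delta4\Big)\bar\sigma\right)(1+b_p\xi_pv_{\mathcal X})+\|f\|_\infty b_p\xi_pv_{\mathcal X}. \tag{8}$$

*Proof.* The first logarithm in (6) is nonnegative, so (7) implies

$$R\xi_k^2\ge2\log(16/\delta),\qquad Z\xi_p^2\ge2\log(16/\delta). \tag{9}$$

Put $c:=b_p\xi_p$ and $W:=1+cv_{\mathcal X}$. Let $\nu$ be the probability measure on $\mathcal X$ with density $(p+c)/W$.

**Step 1: the pointwise error.** Let $\mathbf a(x):=\mathbf A^{-1}\mathbf k_n(x)$ and $\psi_x:=k(\cdot,x)-\sum_ia_i(x)k(\cdot,x_i)$. Expanding the square gives

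$$\|\psi_x\|_k^2+\lambda|\mathbf a(x)|^2=k(x,x)-2\mathbf a(x)^T\mathbf k_n(x)+\mathbf a(x)^T\mathbf A\mathbf a(x)=\sigma_n^2(x). \tag{10}$$

Thus $\|\psi_x\|_k\le\bar\sigma$ and $|\mathbf a(x)|\le\bar\sigma/\sqrt\lambda$. By the reproducing property,

$$f(x)-\tilde\mu_n(x)=\langle f,\psi_x\rangle_k-\mathbf a(x)^T\boldsymbol\epsilon-\big(\tilde{\mathbf k}_n(x)-\mathbf k_n(x)\big)^T\mathbf A^{-1}\mathbf y. \tag{11}$$

**Step 2: the mean-square error.** Apply Lemma 2 with $t=\sqrt{2\log(2/\gamma)}$ to each row of the table below. The index $i$ is uniform on $\{1,\dots,n\}$, and each conclusion fails with probability at most $\gamma$.

| | $G$ | averaged over | $s$ | $\gamma$ |
|---|---|---|---|---|
| (a) | $\mathbf a(x)^T\boldsymbol\epsilon$ | $x\sim\nu$ | $\sigma_\epsilon\bar\sigma/\sqrt\lambda$ | $\delta/2$ |
| (b) | $\tilde k(x,x_i)-k(x,x_i)$ | $x\sim\nu$ and $i$ | $1/\sqrt R$ | $\delta/8$ |
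| (c) | $\tilde p(x)-p(x)$ | $x$ uniform on $\mathcal X$ | $b_p/\sqrt Z$ | $\delta/8$ |
| (d) | $\epsilon_i$ | $i$ | $\sigma_\epsilon$ | $\delta/(2n)$ |

In view of (9), the conclusions are

$$\begin{aligned}
&\text{(a)}\quad\|\mathbf a^T\boldsymbol\epsilon\|_\nu\le\sigma_\epsilon\bar\sigma\sqrt{\tfrac2\lambda\log\tfrac4\delta}, &\qquad&\text{(b)}\quad\int|\tilde{\mathbf k}_n-\mathbf k_n|^2\,d\nu\le n\xi_k^2,\\
&\text{(c)}\quad\int_{\mathcal X}(\tilde p-p)^2\le c^2v_{\mathcal X}, &&\text{(d)}\quad|\boldsymbol\epsilon|\le\sigma_\epsilon\sqrt{2n\log\tfrac{4n}\delta}.
\end{aligned}$$

For $n\ge2$ the four values of $\gamma$ sum to at most $\delta$. For $n=1$, (d) implies (a), and the last three values sum to $3\delta/4$. So all four conclusions hold with probability at least $1-\delta$, and we work on this event.

By (d), $|\mathbf A^{-1}\mathbf y|\le|\mathbf y|/\lambda\le\sqrt n\,\beta_\epsilon(\delta/4)/\lambda$. Taking norms in (11) and using (a) and (b), we get

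$$\|f-\tilde\mu_n\|_\nu\le\left(\|f\|_k+\sigma_\epsilon\sqrt{\tfrac2\lambda\log\tfrac4\delta}\right)\bar\sigma+\frac n\lambda\beta_\epsilon\Big(\frac\delta4\Big)\xi_k. \tag{12}$$

The coefficient of $\bar\sigma$ is at most $\beta_k(\delta/4)$, since $\det(\mathbf I+\lambda^{-1}\mathbf K_n)\ge1$.

**Step 3: the integral.** Writing $\tilde p=p+(\tilde p-p)$ and applying Cauchy–Schwarz in $\mathbb R^2$ gives

$$\tilde p^2\le(p+c)\left(p+\frac{(\tilde p-p)^2}c\right).$$

So (c) implies $\int_{\mathcal X}\tilde p^2/(p+c)\le W$. It also implies $\int_{\mathcal X}|\tilde p-p|\le cv_{\mathcal X}$. Since $fp-\tilde\mu_n\tilde p=(f-\tilde\mu_n)\tilde p+f(p-\tilde p)$, Cauchy–Schwarz now gives

$$\begin{aligned}
\left|\int_{\mathcal X}(fp-\tilde\mu_n\tilde p)\right|&\le\left(\int_{\mathcal X}(f-\tilde\mu_n)^2(p+c)\right)^{1/2}\left(\int_{\mathcal X}\frac{\tilde p^2}{p+c}\right)^{1/2}+\|f\|_\infty cv_{\mathcal X}\\
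&\le W\,\|f-\tilde\mu_n\|_\nu+\|f\|_\infty cv_{\mathcal X}.
\end{aligned}$$

Substituting (12) yields (8). □

The proof used the conditions on $R$, $Z$, $\xi_k$ and $\xi_p$ only through (9). It never differentiated $k$, and (12) contains no determinant. It therefore also establishes the following.

**Corollary 1** (Dimension-Free Number of Frequencies)**.** *Keep assumptions 1–3, with continuity of $k$ in place of the existence of $\nabla^2k(0,0)$. If $\delta\in(0,1)$ and $\xi_k,\xi_p>0$ satisfy (9), then (8) holds with probability at least $1-\delta$, even with the determinant in $\beta_k$ replaced by $1$.*

## 5 DISCUSSION

We have derived the GBQ error bound from a single mean-square estimate. Row (a) replaces the confidence band of Durand, Maillard, and Pineau (2017), whose proof uses an infinite-dimensional method of mixtures and a stopping time. Rows (b) and (c) replace two applications of the covering bound of Sutherland and Schneider (2015). Row (d) replaces a separate maximal inequality for the noise.

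The determinant and the dimension-dependent number of frequencies came from those uniform tools, which is why Corollary 1 needs no further work. The corollary also covers the Matérn 1/2 kernel with i.i.d. frequencies. That kernel appears in the experiments of Warren, Oliveira, and Ramos (2022) but does not satisfy their smoothness assumption.

The original paper takes the data set as given, as we have done, although the confidence band it cites also permits sequentially chosen nodes. Its main text also omits the upper limits on $\xi_k$ and $\xi_p$ that appear in its full statement. The supplement below shows that (8) remains true under both of these broader readings. Nothing above depends on the supplement, and we do not claim Corollary 1 for sequential nodes.

# Supplementary Materials

## A Sequential Nodes and Unrestricted Tolerances

### A.1 Background

Call the nodes *sequential* if there is a filtration $(\mathcal F_i)$ such that $x_i$ is $\mathcal F_{i-1}$-measurable, $\epsilon_i$ is $\mathcal F_i$-measurable, and $\epsilon_i$ is $\sigma_\epsilon$-sub-Gaussian given $\mathcal F_{i-1}$. Such nodes may depend on earlier observations and on the frequencies.

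The two lemmas below are short versions of known arguments. The first is the method of mixtures (Abbasi-Yadkori, Pál, and Szepesvári, 2011; Chowdhury and Gopalan, 2017), carried out in $\mathbb R^n$ at a single time. The second follows Rahimi and Recht (2008) and Sutherland and Schneider (2015), with a volume comparison in place of their net.

### A.2 Auxiliary results

**Lemma 3.** *For sequential nodes, with probability at least $1-\delta/4$, every $x\in\mathcal X$ satisfies*

$$|\mathbf a(x)^T\boldsymbol\epsilon|\le\big(\beta_k(\delta/4)-\|f\|_k\big)\,\bar\sigma.$$

*Proof.* We may assume $\sigma_\epsilon>0$. The function $h:=\mathbf a^T\boldsymbol\epsilon$ lies in $\mathcal H_k$, and its vector of values at the nodes is $\mathbf h=\mathbf K_n\mathbf A^{-1}\boldsymbol\epsilon$. Since $h(x)=\langle h,\psi_x\rangle_k+\mathbf a(x)^T\mathbf h$, Cauchy–Schwarz and (10) give

$$h(x)^2\le\bar\sigma^2\big(\|h\|_k^2+|\mathbf h|^2/\lambda\big)=\bar\sigma^2Q/\lambda,\qquad Q:=\boldsymbol\epsilon^T\mathbf K_n\mathbf A^{-1}\boldsymbol\epsilon.$$

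Gram–Schmidt applied to $k(\cdot,x_1),\dots,k(\cdot,x_n)$ gives $\mathbf K_n=\lambda\mathbf L\mathbf L^T$, where row $i$ of the $n\times n$ matrix $\mathbf L$ depends only on $x_1,\dots,x_i$. For fixed $z\in\mathbb R^n$, successive conditioning therefore gives

$$\mathbb E\exp\big(\boldsymbol\epsilon^T\mathbf Lz/\sigma_\epsilon-|\mathbf Lz|^2/2\big)\le1.$$

Integrate over $z\sim\mathcal N(0,\mathbf I)$. Completing the square and using $\mathbf L(\mathbf I+\mathbf L^T\mathbf L)^{-1}\mathbf L^T=\mathbf K_n\mathbf A^{-1}$, we obtain

$$\mathbb E\big[D^{-1/2}e^{Q/(2\sigma_\epsilon^2)}\big]\le1,\qquad D:=\det(\mathbf I+\mathbf L^T\mathbf L)=\det(\mathbf I+\lambda^{-1}\mathbf K_n).$$

By Markov's inequality, $Q\le2\sigma_\epsilon^2\log(4D^{1/2}/\delta)$ with probability at least $1-\delta/4$. □

**Lemma 4.** *Let $g(u):=\frac1R\sum_r\cos(\omega_r^Tu)-\mathbb E\cos(\omega^Tu)$ and $\sigma^2:=\mathbb E|\omega|^2$. If $\xi>0$ and $R\ge R_*(\xi,\delta/4,\sigma)$, then $\sup_{|u|\le\ell_{\mathcal X}}|g(u)|\le\xi$ with probability at least $1-\delta/8$.*

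*Proof.* Write $\ell=\ell_{\mathcal X}$. We may assume $\sigma>0$, since otherwise $g=0$. By Markov's inequality, $\frac1R\sum_r|\omega_r|^2\le16\sigma^2/\delta$ outside an event of probability at most $\delta/16$. When this bound holds, $g$ is Lipschitz with constant $\Lambda:=5\sigma/\sqrt\delta$. As $g(0)=0$, this settles the case $\Lambda\ell\le\xi$.

Otherwise put $\tau:=\xi/(2\Lambda)$, so that $1+\ell/\tau\le3\Lambda\ell/\xi$. Consider the random set

$$S:=\{u:|u|\le\ell+\tau,\ |g(u)|>\xi/2\}.$$

If $g$ is $\Lambda$-Lipschitz and the conclusion fails, then $S$ contains a ball of radius $\tau$. By Lemma 2 for a point mass, each point lies in $S$ with probability at most $2e^{-R\xi^2/8}$. Markov's inequality for the volume of $S$ thus bounds the probability of this failure by

$$2\Big(1+\frac\ell\tau\Big)^de^{-R\xi^2/8}\le2\Big(\frac{15\sigma\ell}{\xi\sqrt\delta}\Big)^d\Big(\frac\xi{\sigma\ell}\Big)^d\Big(\frac\delta{264}\Big)^{1+d/2}\le\frac\delta{132},$$

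where we used (6) and $15^2<264$. Finally, $\delta/16+\delta/132\le\delta/8$. □

### A.3 Quadrature approximation error

**Theorem 3** (Extension of Theorem 2)**.** *Theorem 2 holds for sequential nodes and for all $\xi_k,\xi_p>0$.*

*Proof.* Lemma 4, applied to $\omega$ and to $\rho$, gives (b) and (c) for all choices of nodes at once. Conclusion (d) needs only that each $\epsilon_i$ is sub-Gaussian, so it is unchanged. Using Lemma 3 in place of (a) gives (12) with $\beta_k(\delta/4)$ as the coefficient of $\bar\sigma$. The total failure probability is at most $\delta/4+\delta/8+\delta/8+\delta/(2n)\le\delta$. Steps 1 and 3 are deterministic and apply as before. □
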